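\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newproof{potSH}{Proof of Theorem \ref{thm:sh}}
\newproof{potPIH}{Proof of Theorem \ref{thm:pih}}
\newproof{potALG}{Proof of Theorem \ref{thm:alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{Nearly Tight Time--Ratio Trade-offs near Ratio 2 for Colorful Sum of Radii under the Satisfiability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the colorful sum of radii problem, $n$ points of a metric space are divided into $\omega$ classes, whose outlier budgets add up to $m$. One seeks $k$ balls of minimum total radius whose uncovered points respect every budget. Liu, Gutin, Xu and Zhang gave a $(2+\varepsilon)$-approximation in time exponential in $k$ and $m$, and a $(7+\varepsilon)$-approximation in time exponential in $k$ and $\omega$. We determine, almost exactly, the dependence on $m$ and on $\omega$ that is needed to go slightly below ratio $2$. Assume the Satisfiability Hypothesis (Weak ETH), and fix $\gamma_0\in(0,1)$ and $\varepsilon>0$. For $0\le\alpha<1/2$, ratio $2-\gamma_0m^{-\alpha}$ cannot be achieved in time $(k+m)^{O(k)}2^{O(m^{1-\alpha-\varepsilon})}n^{O(1)}$. For $0\le\alpha<1/3$, ratio $2-\gamma_0\omega^{-\alpha}$ cannot be achieved in time $2^{(k\omega)^{O(1)}}(k+m)^{O(k+\omega^{1-2\alpha-\varepsilon})}n^{O(1)}$. For $\gamma_0\le1/20$, we give deterministic algorithms that attain both running times with $\varepsilon=0$.
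\end{abstract}

\end{frontmatter}

\section{Introduction}

A center-based clustering of a metric space can be described by $k$ balls that cover its points. The $k$-center objective charges for the largest ball only, while the sum of radii objective charges for every ball. One elementary fact underlies many algorithms for both: a cluster of radius $r$ lies within distance $2r$ of each of its points. Ratio $2$ is therefore available once a point and the radius of each cluster are known. A better ratio requires finding good centers.

For the plain sum of radii problem, this second step is now well understood. The constant ratios of Charikar and Panigrahy~\cite{CP} and Buchem et al.~\cite{BERW}, the quasi-polynomial scheme of Gibson et al.~\cite{GKKPV}, and the fixed-parameter $(2+\varepsilon)$-approximation of Chen et al.~\cite{CXXZ} were followed by a parameterized approximation scheme and a PTAS, both due to Grandoni, Gupta and Yadav~\cite{GGY1,GGY2}. Feng et al.~\cite{Feng} obtain a deterministic PTAS that allows any number of outliers. The lower bounds of Gadekar~\cite{Gad} and of Feng et al.\ concern ratios that tend to $1$ as $k$ grows.

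A single outlier budget may be spent entirely on one group of points. Colorful clustering, proposed by Bandyapadhyay et al.~\cite{BIPV}, avoids this by giving each of $\omega$ classes its own budget. Colorful $k$-center has constant-factor approximations for fixed $\omega$~\cite{AAKZ,JSS}, and is hard to approximate in polynomial time when $\omega$ is unbounded~\cite{AAKZ}.

For the colorful sum of radii with total budget $m$, Liu, Gutin, Xu and Zhang~\cite{LGXZ} give ratio $2+\varepsilon$ in time $O(n^2\log^k(k/\varepsilon)(k+m)^{k+m})$. They remove $m$ from the exponent at the price of ratio $7+\varepsilon$ and time $O(n^{\omega^2}((k+m)\log(k/\varepsilon))^k)$. Both running times contain the factor $(k+m)^k$. We ask which ratios require a further exponential dependence on $m$ or $\omega$ once a factor $(k+m)^{O(k)}$ is allowed. The lower bounds above exclude no constant ratio greater than $1$ in this setting.

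\paragraph{Our contributions}
We show that the cost of ratio $2-\gamma$, for small $\gamma$, is governed by the two quantities $\gamma m$ and $\gamma^2\omega$. Our main lower bound (Theorem~\ref{thm:sh}) is for general metrics and assumes the Satisfiability Hypothesis (SH). Our algorithms (Theorem~\ref{thm:alg}) are unconditional and cover $\gamma\le1/20$. The table lists the factor that is needed in addition to $(k+m)^{O(k)}n^{O(1)}$, for fixed $\gamma_0\in(0,1/20]$ and $\varepsilon>0$. In the second row, a factor $2^{(k\omega)^{O(1)}}$ is allowed in both columns.
\begin{center}
\small
\begin{tabular}{llll}
\hline
Ratio & Range & Sufficient & Insufficient under SH\\
\hline
\rule{0pt}{3ex}$2-\gamma_0m^{-\alpha}$ & $0\le\alpha<1/2$ & $2^{O(m^{1-\alpha})}$ & $2^{O(m^{1-\alpha-\varepsilon})}$\\
$2-\gamma_0\omega^{-\alpha}$ & $0\le\alpha<1/3$ & $(k+m)^{O(\omega^{1-2\alpha})}$ & $(k+m)^{O(\omega^{1-2\alpha-\varepsilon})}$\\
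\hline
\end{tabular}
\end{center}
For larger $\alpha$, the listed factors are not needed (Remark~\ref{rem:range}). The same remark gives ratio $2-1/(20k)$ in time $(k+m)^{O(k)}n^{O(1)}$. Thus, up to the constant in the exponent $O(k)$, the ratio $7+\varepsilon$ of~\cite{LGXZ} can be lowered to $2$ and its factor $n^{\omega^2}$ replaced by a fixed polynomial. Under SH, no smaller constant ratio is possible in that time. If the Parameterized Inapproximability Hypothesis is assumed instead, no constant ratio below $2$ is possible even in time $f(k)2^{o(m)}n^{O(1)}$ (Theorem~\ref{thm:pih}). The lower bounds also hold for ratios between $1$ and $1.95$, but we give no matching algorithms there.

The two quantities arise as follows. Starting from balls of doubled radius, one must shrink about a $\gamma$ fraction of them back to their optimal size. This releases about $\gamma m$ outliers. A color needs exact accounting only if both of its two largest users are shrunk, which happens for about $\gamma^2\omega$ colors. In the lower bounds, the budgets force the centers of all shrunk balls to encode consistent partial assignments of a formula. A separate test for each pair of balls is optimal for $\omega$, but loses a factor of about $\gamma$ for $m$. For $m$ we therefore test all pairs at once, with a budget that is linear in the number of balls.

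Several ingredients come from earlier work. We distribute constraints with a disperser, as in the hardness results for clique and independent set in~\cite{Zuc,CLN,CCK}; the second of these papers proves a time--ratio trade-off for independent set. The simultaneous test uses qualitatively independent partitions, whose optimal rate for a fixed number of parts was found by Gargano, K\"orner and Vaccaro~\cite{GKV}. We need polynomially many parts, so we include a direct proof, which uses lattice points in convex position as in Behrend's construction~\cite{Beh}. The closest precedent for the second row is the work of Doron-Arad, Kulik and Manurangsi~\cite{DKM} on $p$-dimensional knapsack. Our pairwise test is the one they use, and Lemma~\ref{lem:loose} is related to the rounding in their $\Omega(1/\sqrt p)$-approximation.

\section{Preliminaries}

An instance consists of a metric space $(P,d)$ with $n$ points, a partition of $P$ into $\omega$ nonempty classes (colors) $P_i$, budgets $0\le m_i\le|P_i|$ with sum $m$, and an integer $k\ge1$. For $c\in P$ let $B(c,r)=\{x\in P:d(c,x)\le r\}$. A family of at most $k$ balls is \emph{feasible} if it leaves at most $m_i$ points of each class $P_i$ uncovered. Its cost is the sum of its radii, and $\OPT$ is the least cost of a feasible family. We write $[s]=\{1,\dots,s\}$ and compare vectors coordinatewise.

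The lower bounds and the algorithms both pass through the following problem. A \emph{list packing} instance consists of finitely many lists $\cL_a$ of nonnegative integer vectors and a nonnegative integer capacity vector $b$. A \emph{packing} selects one vector from each of some of the lists so that the selected vectors sum to at most $b$. It is \emph{full} if it uses every list. Let $\pack$ be the largest number of lists used by a packing.

A \emph{$(K,L,N)$-system} consists of $K$ constraints on at most $L$ Boolean variables. Each constraint is given by a set of variables and a table of at most $N$ allowed assignments to them. The system is \emph{$\eta$-far} if every assignment violates at least $\eta K$ constraints.

We do not use ETH or Gap-ETH, in view of the recent subexponential algorithms for 3-SAT (see~\cite{MIT,Feng}). Our main assumption is the weaker hypothesis of Stearns and Hunt~\cite{SH}, which is equivalent to what is also called Weak ETH~\cite{MIT}.

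\medskip\noindent
\textbf{Satisfiability Hypothesis (SH).} For every $\delta>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{M^{1-\delta}})$.

\medskip\noindent
Theorem~\ref{thm:pih} uses instead the following form of the hypothesis of Lokshtanov et al.~\cite{LRSZ}.

\medskip\noindent
\textbf{Parameterized Inapproximability Hypothesis (PIH).} There is $\eta\in(0,1)$ such that, for every computable $F$, no algorithm solves the following problem in time $F(K)|\Sigma|^{O(1)}$. Given $K$ constraints, each on two variables over an alphabet $\Sigma$, distinguish the case that all can be satisfied from the case that every assignment violates at least $\eta K$ of them.

\medskip
We state all lower bounds for deterministic algorithms. The reductions are deterministic, so the randomized versions of the hypotheses give the same bounds for randomized algorithms. The next lemma is standard; see also~\cite[Section~5]{MIT}.

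\begin{lemma}\label{lem:gap}
Assume SH. There is $\eta\in(0,1/2)$ such that, for every $\delta>0$, no algorithm running in time $2^{O(M^{1-\delta})}$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $2\eta M$ clauses.
\end{lemma}
\begin{pf}
Dinur's PCP theorem~\cite{Din} gives an absolute constant $\eta$ and a polynomial-time reduction from 3-SAT with $M_0$ clauses to this gap problem with $M\le M_0(\log M_0)^{O(1)}$ clauses. An algorithm as in the statement, where we may take $\delta<1$, would decide 3-SAT in time $O(2^{M_0^{1-\delta/2}})$.
\qed
\end{pf}

\section{Lower bounds on the dependence on $m$ and $\omega$}\label{sec:lower}

In this section we prove the following two theorems.

\begin{theorem}\label{thm:sh}
Assume SH, and fix $\gamma_0\in(0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $\alpha\in[0,1/2)$, the colorful sum of radii has no $(2-\gamma_0m^{-\alpha})$-approximation with running time
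\[
(k+m)^{O(k)}\,2^{O(m^{1-\alpha-\varepsilon})}\,n^{O(1)},
\]
even if every budget is $0$ or $1$.
\item[(b)] For every $\alpha\in[0,1/3)$, it has no $(2-\gamma_0\omega^{-\alpha})$-approximation with running time
\[
2^{(k\omega)^{O(1)}}\,(k+m)^{O(k+\omega^{1-2\alpha-\varepsilon})}\,n^{O(1)}.
\]
\end{enumerate}
\end{theorem}

In the second theorem, $o(x)$ stands for $x/s(x)$, where $s\ge1$ is computable, nondecreasing and unbounded.

\begin{theorem}\label{thm:pih}
Assume PIH, and fix $\gamma\in(0,1)$ and computable functions $f,g$. The colorful sum of radii has no $(2-\gamma)$-approximation with running time $f(k)2^{o(m)}n^{O(1)}$, and none with running time $f(k+\omega)(k+m)^{g(k)+o(\omega)}n^{O(1)}$.
\end{theorem}

Section~\ref{sec:bridge} expresses list packing as a clustering problem. Section~\ref{sec:construction} turns constraint systems into list packing instances, and Section~\ref{sec:lowanalysis} chooses the parameters.

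\subsection{Bridging list packing and colorful sum of radii}\label{sec:bridge}

We represent each list by a site that is far from all other sites. A site can be covered completely with radius $2$. Radius $1$ is also possible, but it leaves outliers according to a vector of the list.

\begin{lemma}\label{lem:bridge}
Consider a list packing instance of dimension $p$ with $k\ge2$ lists, in which every vector is at most $b$. One can construct a colorful sum of radii instance with $k$ centers, $\omega=p+1$ classes, budgets $0,b_1,\dots,b_p$, and $n=\sum_a(|\cL_a|+m+2)$ points, such that
\[
\OPT=2k-\pack .
\]
Here we assume $b_i\ge1$ for all $i$, and the construction takes time $n^{O(1)}$.
\end{lemma}
\begin{pf}
Site $a\in[k]$ contains two points $z_a,z'_a$ and one \emph{candidate} $c_{a,v}$ for each $v\in\cL_a$. These points belong to class $0$, whose budget is $0$. For each $i\in[p]$, the site also contains points $y_{a,i,1},\dots,y_{a,i,b_i}$ of class $i$, whose budget is $b_i$.

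The candidate $c_{a,v}$ is at distance $1$ from $z_a$, from $z'_a$, from the other candidates of site $a$, and from each $y_{a,i,j}$ with $j>v_i$. All other pairs of distinct points in one site are at distance $2$. Points in different sites are at distance $2k$. This is a metric, since the distances inside a site lie in $\{1,2\}$ and the distances between sites are all equal and at least $2$. For $1\le r<2$, the ball $B(c_{a,v},r)$ covers all class-$0$ points of site $a$ and misses exactly $v_i$ of the site's points of class $i$.

Given a packing, open $B(c_{a,v},1)$ if it selects $v$ from $\cL_a$, and open $B(z_a,2)$ if it does not use $\cL_a$. The result is feasible, so $\OPT\le2k-\pack$.

Conversely, take a feasible solution. If some radius is at least $2k$, so is the cost. Otherwise each ball lies in one site. Every site has points of class $0$, so it contains exactly one ball, and that ball covers $z_a$ and $z'_a$. If its radius is less than $2$, its center must be a candidate and its radius is at least $1$. By feasibility, the vectors of these candidates form a packing. Hence at most $\pack$ balls have radius less than $2$, and the cost is at least $2k-\pack$.
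\qed
\end{pf}

\subsection{Main construction}\label{sec:construction}

We begin with a test that lets any two of $k$ sites compare $L$-bit strings. Separate tests for all pairs would use about $k^2L$ unit budgets. The next lemma uses $O(kL)$ once $L$ is somewhat larger than $k$.

\begin{lemma}\label{lem:test}
Fix an integer $\nu\ge1$. For all $k\ge2$ and $L\ge1$ there is a set $U$ of size $O(k(L+k^{1+2/\nu}))$, together with subsets $U_a^x\subseteq U$ for $a\in[k]$ and $x\in\{0,1\}^L$, such that for all $a\ne a'$,
\[
U_a^x\cap U_{a'}^y=\emptyset\iff x=y .
\]
Each $U_a^x$ can be computed in time $(kL)^{O(1)}$. The hidden constants depend only on $\nu$.
\end{lemma}
\begin{pf}
Let $\Gamma$ be a vector space over $\mathbb F_2$ with $k\le|\Gamma|<2k$, and fix distinct $g_1,\dots,g_k\in\Gamma$. Put $s=\lceil|\Gamma|^{1/\nu}\rceil$, fix an injection $\tau:\Gamma\to[s]^\nu$, and define
\[
e_g=\bigl(\tau(g),\|\tau(g)\|_2^2\bigr)\in\mathbb Z^{\nu+1}\qquad(g\in\Gamma).
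\]
Let $\ell=\max\{\nu s^2,\lceil L/s^\nu\rceil\}$, $X=[s]^\nu\times[\ell]$ and $Z=[2s]^\nu\times[2\ell]$. Then $|X|\ge L$, $|Z|=O(L+k^{1+2/\nu})$, and $X+e_g\subseteq Z$ for every $g$.

Identify the $L$ bit positions with distinct points of $X$. A string $x$ becomes a function $\mathbb Z^{\nu+1}\to\mathbb F_2$ that vanishes outside these points. Set $U=Z\times\Gamma$ and
\[
\varphi_x(z)=\sum_{g\in\Gamma}x(z-e_g)\,g,
\qquad
U_a^x=\{(z,\varphi_x(z)+g_a):z\in Z\}.
\]
Fix $a\ne a'$ and let $g=g_a+g_{a'}\ne0$. The sets $U_a^x$ and $U_{a'}^y$ meet exactly when $\varphi_x(z)+\varphi_y(z)=g$ for some $z\in Z$. This is impossible if $x=y$.

Suppose $x\ne y$. Define the linear function $\lambda(w,w')=2\langle\tau(g),w\rangle-w'$ on $\mathbb Z^\nu\times\mathbb Z$. For every $g'\ne g$,
\[
\lambda(e_g)-\lambda(e_{g'})=\|\tau(g)-\tau(g')\|_2^2>0 .
\]
Among the points where $x$ and $y$ differ, let $z_0$ maximize $\lambda$, and put $z=z_0+e_g\in Z$. For $g'\ne g$ we have $\lambda(z-e_{g'})>\lambda(z_0)$, so $x$ and $y$ agree at $z-e_{g'}$. They differ at $z-e_g=z_0$. Therefore $\varphi_x(z)+\varphi_y(z)=g$.
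\qed
\end{pf}

We next hand a few constraints to each list and use the capacities to enforce consistency.

\begin{lemma}\label{lem:reduction}
Fix $\eta\in(0,1)$ and an integer $\nu\ge1$. Given a $(K,L,N)$-system and an integer $k\ge\max\{K,2\}$, put $t=\lfloor\eta^{-1}\ln(2ek/K)\rfloor+1$. One can construct a list packing instance with $k$ lists, each of at most $N^t$ vectors that are at most $b$, such that $\pack=k$ if the system is satisfiable and $\pack<K$ if it is $\eta$-far. The instance can be given either of the following forms.
\begin{enumerate}
\item[(a)] All capacities are $1$, and the dimension is $O(K^2k(L+k^{1+2/\nu}))$.
\item[(b)] For any given integer $h\ge1$, all capacities are $2^{\lceil L/h\rceil}$, and the dimension is $k(k-1)h$.
\end{enumerate}
The construction takes time $2^{O(k\log^2k)}(N^tLh)^{O(1)}$, with $h=1$ in case (a).
\end{lemma}
\begin{pf}
We first find sets $T_1,\dots,T_k\subseteq[K]$ of size at most $t$ such that any $K$ of them have a union of size greater than $(1-\eta)K$. Form each $T_a$ from $t$ independent uniform samples. Take a union bound over the subsets of $[K]$ of size at most $(1-\eta)K$ and over the choices of $K$ indices. The failure probability is at most
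\[
2^K\binom kK(1-\eta)^{tK}\le\Bigl(\frac{2ek}{K}\,e^{-\eta t}\Bigr)^K<1 .
\]
So suitable sets exist. As $t=O(\log k)$, exhaustive search finds them in time $K^{tk}2^{O(k)}=2^{O(k\log^2k)}$.

Let $V_a$ be the set of variables of the constraints in $T_a$. A \emph{local assignment} for $a$ is an assignment to $V_a$ that satisfies these constraints. There are at most $N^t$ of them, and they can be enumerated from the tables. Two local assignments are \emph{consistent} if they agree on their common variables. If the system is satisfiable, all $k$ indices have pairwise consistent local assignments. If some $K$ indices have pairwise consistent local assignments, their union satisfies more than $(1-\eta)K$ constraints, and the system is not $\eta$-far.

The list $\cL_a$ has one vector for each local assignment for $a$. It remains to define these vectors so that a selection is a packing exactly when its local assignments are pairwise consistent.

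\textbf{Form (a).} For $1\le j\le j'\le K$, let $V_{jj'}$ be the set of variables common to constraints $j$ and $j'$. Take a separate copy of the set $U$ of Lemma~\ref{lem:test} for each such pair. The coordinates are the elements of these copies, each with capacity $1$. Consider a local assignment for $a$. If $T_a$ contains $j$ or $j'$, the assignment determines values on $V_{jj'}$. We list them in a fixed order and pad with zeros to get $x\in\{0,1\}^L$, and on the copy for $(j,j')$ the vector is the indicator of $U_a^x$. On all other copies the vector is zero.

Consistent local assignments for $a\ne a'$ give the same string on every copy that both use, so their vectors have disjoint supports. Inconsistent ones differ on a variable that belongs to a constraint of $T_a$ and to a constraint of $T_{a'}$. Both use the copy for these two constraints, with different strings, so their supports meet. With unit capacities, a selection is a packing exactly when the supports are pairwise disjoint.

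\textbf{Form (b).} Let $Y=2^{\lceil L/h\rceil}$. For each pair $a<a'$, split $V_a\cap V_{a'}$ into $h$ possibly empty blocks of at most $\lceil L/h\rceil$ variables. Give each block two coordinates of capacity $Y$, and read an assignment to the block as an integer in $[0,Y)$. A local assignment for $a$ with value $x$ on the block has entries $(x,Y-x)$. One for $a'$ with value $y$ has entries $(Y-y,y)$. The vectors of all other lists have entries $(0,0)$. Either vector fits on its own, and the two fit together exactly when $x=y$.
\qed
\end{pf}

\subsection{Analysis}\label{sec:lowanalysis}

Apply Lemma~\ref{lem:reduction} and then Lemma~\ref{lem:bridge}. A satisfiable system gives $\OPT=k$, and an $\eta$-far system gives $\OPT>2k-K$. Hence a $(2-\gamma)$-approximate solution distinguishes the two cases whenever
\begin{equation}\label{eq:gap}
K/k\le\gamma .
\end{equation}
Between the two steps we may \emph{pad} the instance with coordinates of capacity $1$ on which all vectors are zero. Each such coordinate raises $m$ and $\omega$ by one and leaves $\pack$ unchanged.

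\begin{potSH}
We may assume $\varepsilon<1/3$. Take an instance of the gap problem of Lemma~\ref{lem:gap} with $M$ clauses, where $M$ is large. For an integer $K\le M$ chosen below, split the clauses into $K$ groups of at most $2M/K$ clauses, and regard each group as one constraint. This gives a $(K,L,N)$-system with $L=3M$ and $N\le2^{6M/K}$. It is satisfiable if the formula is, and it is $\eta$-far if every assignment violates at least $2\eta M$ clauses. In both parts we will have $k\le M$, so
\begin{equation}\label{eq:n}
\log N^t=O\Bigl(\frac{M\log M}{K}\Bigr),\qquad
\log n=O\Bigl(\frac{M\log M}{K}+\log(k+m)\Bigr).
\end{equation}

\textbf{Part (a).} Let $\beta=\alpha/(1-\alpha)<1$, so that $\alpha(1+\beta)=\beta$ and $(1-\alpha)(1+\beta)=1$. Choose $\delta>0$ with $\beta+6\delta<1$ and $9\delta<\varepsilon$. Then choose $\nu$ with $(\beta+6\delta)(1+2/\nu)\le1$. Set
\[
K=\lceil M^\delta\rceil,\qquad k=\lceil M^{\beta+6\delta}\rceil,\qquad m=\lceil M^{1+\beta+9\delta}\rceil .
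\]
Since $k^{1+2/\nu}=O(M)$, form (a) has dimension $O(M^{1+\beta+8\delta})$. We pad it so that the total budget is exactly $m$. Now
\[
K/k=O(M^{-\beta-5\delta}),\qquad \gamma_0m^{-\alpha}=\Omega(M^{-\beta-9\alpha\delta}),
\]
and $9\alpha<5$. So \eqref{eq:gap} holds with $\gamma=\gamma_0m^{-\alpha}$.

Suppose that the algorithm in (a) exists. By \eqref{eq:n}, the logarithm of the time needed to build the instance and run the algorithm is
\[
O\bigl(k\log^2M+m^{1-\alpha-\varepsilon}+M^{1-\delta}\log M\bigr).
\]
Here $k=O(M^{\beta+6\delta})$ and $m^{1-\alpha-\varepsilon}=O(M^{1-\varepsilon+9\delta})$. All three terms are $O(M^{1-\delta'})$ for some $\delta'>0$, which contradicts Lemma~\ref{lem:gap}.

\textbf{Part (b).} Suppose that the algorithm exists, and that its first factor is at most $2^{(k\omega)^c}$ with $c\ge1$. Choose $\delta>0$ with $3\alpha+6\delta<1$ and $4\delta<\varepsilon$. Set
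\[
\omega=\lceil M^{1/(4c)}\rceil,\qquad K=\lceil\omega^\delta\rceil,\qquad k=\lceil\omega^{\alpha+2\delta}\rceil,\qquad h=\lfloor\omega/k^2\rfloor .
\]
Then $h=\Theta(\omega^{1-2\alpha-4\delta})$, and this exponent is positive. Form (b) has dimension $k(k-1)h\le\omega-1$, and we pad it to obtain exactly $\omega$ classes. As $K/k=O(\omega^{-\alpha-\delta})$, condition \eqref{eq:gap} holds with $\gamma=\gamma_0\omega^{-\alpha}$.

We have $m\le\omega2^{\lceil3M/h\rceil}$, so $\log(k+m)=O(M/h)$. Both $(k\omega)^c$ and $k\log^2k$ are $O(M^{1/2})$. The logarithm of the total time is therefore
\begin{align*}
&O\Bigl(M^{1/2}+\bigl(k+\omega^{1-2\alpha-\varepsilon}\bigr)\frac Mh+\frac{M\log M}K\Bigr)\\
&\qquad=O\Bigl(M^{1/2}+M\omega^{3\alpha+6\delta-1}+M\omega^{4\delta-\varepsilon}+M\omega^{-\delta}\log M\Bigr).
\end{align*}
The three exponents of $\omega$ in the last line are negative, and $\omega\ge M^{1/(4c)}$. This again contradicts Lemma~\ref{lem:gap}.
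\qed
\end{potSH}

\begin{potPIH}
Take an instance of the problem in PIH with $|\Sigma|\ge2$, and write the symbols in binary. This gives a $(K,L,|\Sigma|^2)$-system with $L\le4K\log_2|\Sigma|$, which is satisfiable or $\eta$-far according to the case. Let $k=\lceil K/\gamma\rceil$. Then \eqref{eq:gap} holds, and $t$ is bounded in terms of $\gamma$ and $\eta$. So the lists have size $|\Sigma|^{O(1)}$, with an exponent independent of $K$. Below, $F_1$ and $F_2$ are computable functions.

In form (a), with $\nu=1$, we have $m\le F_1(K)\log_2|\Sigma|$. If $s(m)\ge F_1(K)$, then $2^{m/s(m)}\le|\Sigma|$. Otherwise $m$ is bounded by a computable function of $K$. In both cases the first running time contradicts PIH.

In form (b), pad to $\omega=k^2h$ classes. Compute from $K$ an integer $h\ge4K$ with
\[
\frac{4K}h\Bigl(g(k)+\frac{k^2h}{s(k^2h)}\Bigr)\le1 .
\]
It exists because $s$ is unbounded. Then $k+m\le F_2(K)|\Sigma|^{4K/h}$. Hence $n$ and $(k+m)^{g(k)+\omega/s(\omega)}$ are both bounded by a computable function of $K$ times $|\Sigma|^{O(1)}$. The second running time also contradicts PIH.
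\qed
\end{potPIH}

\section{$(2-\gamma)$-approximation with time exponential in $\gamma m$ or $\gamma^2\omega$}\label{sec:upper}

We now show that the exponents in Theorem~\ref{thm:sh} cannot be raised.

\begin{theorem}\label{thm:alg}
Given $\gamma\in(0,1/20]$, a $(2-\gamma)$-approximate solution of the colorful sum of radii can be computed deterministically within each of the following bounds, where all hidden constants are absolute:
\begin{enumerate}
\item[(a)] $((k+m)/\gamma)^{O(k)}\,2^{O(\gamma m)}\,n^{O(1)}$;
\item[(b)] $(2k\omega)^{O(k\omega)}\,((k+m)/\gamma)^{O(k)}\,(m+1)^{O(\gamma^2\omega)}\,n^{O(1)}$.
\end{enumerate}
\end{theorem}

For $\gamma_0\le1/20$, the choices $\gamma=\gamma_0m^{-\alpha}$ and $\gamma=\gamma_0\omega^{-\alpha}$ give the running times of Theorem~\ref{thm:sh} with $\varepsilon=0$. Section~\ref{sec:sub} provides two subroutines for list packing, Section~\ref{sec:main} describes the algorithm, and Section~\ref{sec:upanalysis} proves its guarantee.

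\subsection{Two packing subroutines}\label{sec:sub}

Consider a list packing instance of dimension $\omega$ with at most $k$ lists and $\|b\|_1\le m$. The running times in this subsection omit a factor polynomial in the size of the instance. Each subroutine either returns a full packing or fails. The first is an application of color coding~\cite{AYZ}.

\begin{lemma}\label{lem:small}
Given an integer $s\ge0$, one can find a full packing in time $2^{O(s)}$, provided that some full packing has a sum $u$ with $\|u\|_1\le s$.
\end{lemma}
\begin{pf}
For $s=0$, select the zero vector from each list. Let $s\ge1$. Naor, Schulman and Srinivasan~\cite{NSS} construct, in time $2^{O(s)}\omega^{O(1)}$, a family of maps $\pi:[\omega]\to[s]$ such that every set of at most $s$ coordinates is mapped injectively by some member. Try each $\pi$, together with each of the at most $4^s$ nonnegative integer vectors $w$ of dimension $s$ with $\|w\|_1\le s$.

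Delete every vector that has a nonzero entry in a coordinate $i$ with $b_i<w_{\pi(i)}$. Project the remaining vectors to dimension $s$ by adding up the coordinates that have the same image under $\pi$. Look for a full packing of the projected lists with capacity $w$, by dynamic programming over the $\prod_j(w_j+1)\le2^s$ possible partial sums.

If such a selection uses coordinate $i$ at all, it uses at most $w_{\pi(i)}\le b_i$ of it. So it is a packing of the original instance. Now let $\pi$ be injective on the support of $u$, and let $w$ be the projection of $u$. On this support $w_{\pi(i)}=u_i\le b_i$. Hence the promised packing survives the deletion and fits in $w$, and this trial succeeds.
\qed
\end{pf}

Call coordinate $i$ \emph{loose} for a full packing $(u_a)$ if there are an index $a^*$ and an integer $\sigma\ge0$ with
\[
u_{a,i}\le\sigma\ \text{ for all }a\ne a^*,\qquad\sum_au_{a,i}\le b_i-\sigma .
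\]

\begin{lemma}\label{lem:loose}
Given an integer $q\ge0$, one can find a full packing in time $(2k\omega)^{O(k\omega)}(m+1)^{q+1}$, provided that some full packing has at most $q$ coordinates that are not loose.
\end{lemma}
\begin{pf}
Guess a set $I$ of at most $q$ coordinates. For each $i\notin I$, guess an index $a^*$, an integer $\ell$ with $0\le\ell\le\log_2(m+1)$, and integers $z_a\in\{0,\dots,2k\}$ for $a\ne a^*$. In coordinate $i$, give list $a\ne a^*$ the allowance $z_a2^\ell/k$, and give list $a^*$ the allowance $b_i-\sum_{a\ne a^*}z_a2^\ell/k$. Delete all vectors that exceed an allowance. Any choice of one remaining vector per list respects the capacities outside $I$. The coordinates in $I$ are handled by dynamic programming over at most $(m+1)^q$ partial sums.

For the promised packing, let $I$ consist of the coordinates that are not loose. For $i\notin I$, take $a^*$ and $\sigma\le m$ from the definition. If $\sigma=0$, set all $z_a=0$. Otherwise choose $\ell$ with $2^\ell\le\sigma<2^{\ell+1}$ and set $z_a=\lceil ku_{a,i}/2^\ell\rceil\le2k$. The allowances of the lists $a\ne a^*$ exceed their entries by at most $\sigma$ in total. So the allowance of $a^*$ is at least $u_{a^*,i}$, and the promised packing survives.

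With $y=1+\log_2(m+1)$, there are at most $2^\omega(k(2k+1)^ky)^\omega$ guesses. The time bound follows from $y^\omega\le(2\omega)^\omega2^y$.
\qed
\end{pf}

\subsection{Main algorithm}\label{sec:main}

We have $\OPT=0$ exactly when $n-m\le k$, and this case is trivial. Otherwise, guess the largest radius of an optimal solution among the at most $n^2$ distances, and scale the metric so that it equals $4k/\gamma$. Replacing each optimal radius $r$ by $\lfloor r\rfloor+1$ adds at most $k\le\gamma\,\OPT/4$ to the cost. Let $W$ be the least cost of a feasible solution with positive integer radii. Then
\begin{equation}\label{eq:W}
W\le(1+\gamma/4)\,\OPT,\qquad W\le5k^2/\gamma .
\end{equation}
For the analysis, fix such a solution of cost $W$, with balls $B(c_j,r_j)$ and set $\mathcal M$ of uncovered points. Partition $P\setminus\mathcal M$ into clusters $C_j\subseteq B(c_j,r_j)$. For a set $J$ of indices write $r(J)=\sum_{j\in J}r_j$.

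We use a variant of the iterative covering of~\cite{CXXZ,LGXZ} that spends no steps on outliers. Fix an order on $P$. A \emph{run} on $Q\subseteq P$ with radii $\rho_1,\dots,\rho_s$ opens $s$ balls in turn. Ball $j$ has radius $\rho_j$, and its center is one of the first $m+1$ points of $Q$ not covered by the earlier balls. There are at most $(m+1)^s$ runs with given radii.

\begin{lemma}\label{lem:run}
For every $Q\subseteq P$ there is a set $J$ of indices of clusters meeting $Q$, and a run on $Q$ with balls $B(p_j,2r_j)$, $j\in J$, such that $p_j\in C_j$ for all $j\in J$ and the run covers $Q\setminus\mathcal M$.
\end{lemma}
\begin{pf}
Suppose that some point of $Q\setminus\mathcal M$ is still uncovered. Since $|\mathcal M|\le m$, one of the first $m+1$ uncovered points of $Q$ lies in a cluster $C_j$. Call it $p_j$ and open $B(p_j,2r_j)$. This ball contains $C_j$, so no index is used twice.
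\qed
\end{pf}

Algorithm~\ref{alg:main} starts from a run on $P$ and halves the radii of a set $S$ of its balls. A doubled ball may have covered parts of clusters that received no ball of their own. Each halved ball is therefore followed by a local run. All guessed radii are positive even integers of size at most $10k^2/\gamma$.

\begin{algorithm}[htbp]
\footnotesize
\caption{Cover and Shrink}\label{alg:main}
\begin{algorithmic}[1]
\For{each scaling, and each run $(D_j)_{j\in A}$ on $P$ with at most $k$ guessed radii}
  \State Record $\{D_j:j\in A\}$\label{line:first}
  \State $Z\gets P\setminus\bigcup_{j\in A}D_j$ and $b_i\gets m_i-|Z\cap P_i|$ for all $i$; skip this run if some $b_i<0$
  \For{each nonempty $S\subseteq A$ and radius sequences $(\rho^a)_{a\in S}$ of total length at most $k-|A|$}
    \For{$a\in S$}
      \State $Q_a\gets D_a\setminus\bigcup_{j\in A\setminus S}D_j$
      \State List all \emph{options}: a ball $B$ with any center and half the radius of $D_a$, followed by a run on $Q_a\setminus B$ with radii $\rho^a$
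      \State For each option, put in $\cL_a$ the vector that counts, by class, the points of $Q_a$ that it misses
    \EndFor
    \State Search for a full packing of $(\cL_a)_{a\in S}$ with capacity $b$\label{line:pack}
    \State If one is found, record its options together with $\{D_j:j\in A\setminus S\}$\label{line:second}
  \EndFor
\EndFor
\State \Return the cheapest feasible recorded family, measured in the original metric
\end{algorithmic}
\end{algorithm}

If $|S|=1$, Line~\ref{line:pack} scans the single list. Otherwise it calls Lemma~\ref{lem:small} with $s=\lfloor240\gamma m\rfloor$ for part (a) of the theorem, or Lemma~\ref{lem:loose} with $q=\lfloor14400\gamma^2\omega\rfloor$ for part (b).

\subsection{Analysis}\label{sec:upanalysis}

Every family recorded in Line~\ref{line:second} is feasible. It has at most $k$ balls, and each point that it misses lies in $Z$ or is counted by one of the selected vectors.

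From now on, consider the correct scaling and the run on $P$ given by Lemma~\ref{lem:run}. Its balls are $D_j=B(p_j,2r_j)\supseteq C_j$ for $j\in A$, and $Z\subseteq\mathcal M$. Let $H$ be the set of the remaining cluster indices, so that $r(A)+r(H)=W$.

We use a standard exchange argument (see~\cite{GKKPV} and~\cite[Lemma~2.1]{Feng}). For $x\in P$ and a positive integer $R$,
\begin{equation}\label{eq:exchange}
\bigcup_{j\in J}C_j\subseteq B(x,R)\quad\Longrightarrow\quad r(J)\le R .
\end{equation}
Otherwise, replacing the balls indexed by $J$ with $B(x,R)$ would give a feasible solution of cost less than $W$. The next lemma finds many balls that can be shrunk independently.

\begin{lemma}\label{lem:separated}
There is a set $G\subseteq A$ with $r(G)\ge(W-5r(H))/8$ such that the balls $D_a$, $a\in G$, are pairwise disjoint, and no cluster $C_\ell$ with $\ell\in H$ meets two of them.
\end{lemma}
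\begin{pf}
Say that $\ell\in H$ \emph{blocks} $j\in A$ if $r_\ell\ge r_j$ and $C_\ell$ meets $D_j$. In that case every point of $C_j$ is within distance $r_\ell+2r_j+2r_j\le5r_\ell$ of $c_\ell$. Apply \eqref{eq:exchange} to $\ell$ together with the indices that it blocks. The blocked indices have total radius at most $4r_\ell$. Hence the unblocked indices of $A$ have total radius at least $r(A)-4r(H)=W-5r(H)$.

Scan the unblocked indices in order of nonincreasing radius. Add $j$ to $G$ if $d(p_j,p_a)>6r_a$ for every $a$ already in $G$, and in this case charge $j$ to itself. Otherwise charge $j$ to an index $a$ that violates the condition. All clusters charged to $a$ lie in $B(p_a,8r_a)$, so their total radius is at most $8r_a$ by \eqref{eq:exchange}. This proves the bound on $r(G)$.

Suppose that $a$ enters $G$ before $a'$. Then $r_{a'}\le r_a$ and $d(p_a,p_{a'})>6r_a$, so $D_a\cap D_{a'}=\emptyset$. If $C_\ell$ with $\ell\in H$ met both balls, then $r_\ell<r_a$, because $a$ is unblocked. This would give $d(p_a,p_{a'})\le2r_a+2r_\ell+2r_{a'}\le6r_a$, a contradiction.
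\qed
\end{pf}

For $a\in G$, let $v_a$ count the points of $\mathcal M\cap D_a$ by class. These sets and $Z$ are pairwise disjoint subsets of $\mathcal M$, so
\begin{equation}\label{eq:sum}
\sum_{a\in G}v_a\le b .
\end{equation}
If $|G|\ge2$, fix for each color $i$ two distinct indices of $G$ with the largest and second largest values of $v_{a,i}$. Call them the \emph{main users} of $i$.

\begin{lemma}\label{lem:select}
If $G\ne\emptyset$, there is $S\subseteq G$ with $r(S)\ge15\gamma\,r(G)$ such that either $|S|=1$ or both of the following hold:
\begin{enumerate}
\item[(i)] $\sum_{a\in S}\|v_a\|_1\le240\gamma m$;
\item[(ii)] at most $14400\gamma^2\omega$ colors have both main users in $S$.
\end{enumerate}
If $\gamma\le1/(15k)$, one can take $|S|=1$.
\end{lemma}
\begin{pf}
Let $\theta=15\gamma<1$ and $R=r(G)$. If $r_a\ge\theta R$ for some $a\in G$, take $S=\{a\}$. Such an index exists when $\theta\le1/k$. Otherwise $|G|\ge2$ and every $r_a$ is less than $\theta R$. If $4\theta\ge1$, the set $S=G$ satisfies (i) and (ii).

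In the remaining case, put each index of $G$ in $S$ independently with probability $p=4\theta=60\gamma$. Then $r(S)$ has mean $4\theta R$ and variance at most $p\sum_ar_a^2\le4\theta^2R^2$. By Chebyshev's inequality, $r(S)<\theta R$ has probability at most $4/9$. The quantities in (i) and (ii) have means at most $pm$ and $p^2\omega$, and the stated bounds are $4pm$ and $4p^2\omega$. By Markov's inequality, each condition fails with probability at most $1/4$. Since $4/9+1/2<1$, a suitable $S$ exists.
\qed
\end{pf}

\begin{potALG}
We show that the algorithm records a feasible family of cost at most $(2-3\gamma/2)W$. By \eqref{eq:W}, this is at most $(2-\gamma)\OPT$.

If $r(H)\ge3\gamma W/4$, the family recorded in Line~\ref{line:first} suffices: it misses only points of $\mathcal M$, and it costs $2W-2r(H)$. Otherwise Lemma~\ref{lem:separated} and $\gamma\le1/20$ give
\[
r(G)\ge(1-15\gamma/4)\,W/8\ge W/10 .
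\]
Take $S$ from Lemma~\ref{lem:select}, so that $r(S)\ge3\gamma W/2$.

Fix $a\in S$. The set $Q_a$ meets no cluster $C_j$ with $j\in A\setminus\{a\}$. Indeed, $C_j\subseteq D_j$, and $D_j$ is removed from $Q_a$ if $j\notin S$ and is disjoint from $D_a$ if $j\in S$. Thus only clusters indexed by $H$ meet $Q_a\setminus B(c_a,r_a)$. Lemma~\ref{lem:run}, applied to this set, gives a run with an index set $H_a\subseteq H$. Let $\rho^a$ be its sequence of radii. The ball $B(c_a,r_a)$ followed by this run is an option that misses only points of $\mathcal M\cap D_a$. Its vector $u_a\in\cL_a$ therefore satisfies $u_a\le v_a$.

The sets $H_a$ are pairwise disjoint by Lemma~\ref{lem:separated}. So the sequences $\rho^a$ have total length at most $|H|\le k-|A|$, and the algorithm tries them. For this guess, every full packing gives a family of cost at most
\[
2r(A\setminus S)+r(S)+2r(H)=2W-r(S)\le(2-3\gamma/2)W .
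\]

It remains to check that Line~\ref{line:pack} finds a full packing. By \eqref{eq:sum}, $(u_a)_{a\in S}$ is one, which settles the case $|S|=1$. Let $|S|\ge2$. Condition (i) is the promise needed by Lemma~\ref{lem:small}. For Lemma~\ref{lem:loose}, take a color $i$ that has a main user outside $S$, and let $\sigma$ be the second largest value of $v_{a,i}$ over $a\in G$. At most one index $a\in S$ has $u_{a,i}>\sigma$. The main user outside $S$ contributes at least $\sigma$ to coordinate $i$ of \eqref{eq:sum}, so $\sum_{a\in S}u_{a,i}\le b_i-\sigma$. Hence $i$ is loose, and condition (ii) gives the promise needed by Lemma~\ref{lem:loose}.

Finally, there are at most $n^2$ scalings, and for each of them there are $((k+m)/\gamma)^{O(k)}$ choices of the first run, the set $S$ and the sequences $\rho^a$. Each list has at most $n(m+1)^k$ entries. Multiplying by the time of Lemma~\ref{lem:small} or Lemma~\ref{lem:loose} gives (a) or (b).
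\qed
\end{potALG}

\begin{rmk}[The ranges of $\alpha$]\label{rem:range}
If $\gamma\le1/(15k)$, Lemma~\ref{lem:select} lets the algorithm restrict itself to $|S|=1$, and it then runs in time $((k+m)/\gamma)^{O(k)}n^{O(1)}$. In particular, ratio $2-1/(20k)$ is achievable in time $(k+m)^{O(k)}n^{O(1)}$ for any number of colors. If $\gamma>1/(15k)$, then $\gamma\le m^{-1/2}$ implies $\gamma m<15k$, and $\gamma\le\omega^{-1/3}$ implies $\gamma^2\omega<15k$. Consequently, for $\gamma_0\le1/20$, the factor $2^{O(\gamma m)}$ can be dropped from Theorem~\ref{thm:alg}(a) when $\gamma=\gamma_0m^{-\alpha}$ with $\alpha\ge1/2$. Likewise, the factor $(m+1)^{O(\gamma^2\omega)}$ can be dropped from Theorem~\ref{thm:alg}(b) when $\gamma=\gamma_0\omega^{-\alpha}$ with $\alpha\ge1/3$. Neither range of $\alpha$ in Theorem~\ref{thm:sh} can therefore be extended.
\end{rmk}

\begin{thebibliography}{99}
\small

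\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{AAKZ} G.~Anegg, H.~Angelidakis, A.~Kurpisz, and R.~Zenklusen. A technique for obtaining true approximations for $k$-center with covering constraints. \emph{Mathematical Programming}, 192:3--27, 2022.

\bibitem{BIPV} S.~Bandyapadhyay, T.~Inamdar, S.~Pai, and K.~Varadarajan. A constant approximation for colorful $k$-center. In \emph{ESA}, 2019.

\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences}, 32:331--332, 1946.

\bibitem{BERW} M.~Buchem, K.~Ettmayr, H.~K.~K. Rosado, and A.~Wiese. A $(3+\varepsilon)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. In \emph{SODA}, 2024.

\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017.

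\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In \emph{FOCS}, 2013.

\bibitem{CP} M.~Charikar and R.~Panigrahy. Clustering to minimize the sum of cluster diameters. \emph{Journal of Computer and System Sciences}, 68(2):417--441, 2004.

\bibitem{CXXZ} X.~Chen, D.~Xu, Y.~Xu, and Y.~Zhang. Parameterized approximation algorithms for sum of radii clustering and variants. In \emph{AAAI}, 2024.

\bibitem{Din} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3):12, 2007.

\bibitem{DKM} I.~Doron-Arad, A.~Kulik, and P.~Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146.

\bibitem{Feng} H.~Feng, X.~Jin, C.~Fan, Z.~Li, J.~Huang, and Q.~Feng. Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.

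\bibitem{Gad} A.~Gadekar. On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398.

\bibitem{GKV} L.~Gargano, J.~K\"orner, and U.~Vaccaro. Sperner capacities. \emph{Graphs and Combinatorics}, 9:31--46, 1993.

\bibitem{GKKPV} M.~Gibson, G.~Kanade, E.~Krohn, I.~A. Pirwani, and K.~Varadarajan. On metric clustering to minimize the sum of radii. \emph{Algorithmica}, 57:484--498, 2010.

\bibitem{GGY1} F.~Grandoni, A.~Gupta, and J.~Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895.

\bibitem{GGY2} F.~Grandoni, A.~Gupta, and J.~Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647.

\bibitem{JSS} X.~Jia, K.~Sheth, and O.~Svensson. Fair colorful $k$-center clustering. \emph{Mathematical Programming}, 192:339--360, 2022.

\bibitem{LGXZ} S.~Liu, G.~Z. Gutin, Y.~Xu, and Y.~Zhang. FPT constant approximation algorithms for colorful sum of radii. arXiv:2506.13191.

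\bibitem{LRSZ} D.~Lokshtanov, M.~S. Ramanujan, S.~Saurabh, and M.~Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In \emph{SODA}, 2020.

\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650.

\bibitem{NSS} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

\bibitem{SH} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Mathematical Systems Theory}, 23:209--225, 1990.

\bibitem{Zuc} D.~Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM Journal on Computing}, 25(6):1293--1304, 1996.

\end{thebibliography}
\end{document}
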